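\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{\bf A weak-to-strong convergence principle for Fej\'er monotone methods in arbitrary Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a correction procedure for iterative methods whose steps do not increase the distance to any solution. It works in every real Banach space, uses only norms and convex combinations of computed points, and keeps the Fej\'er inequality between any two iterates up to a prescribed factor $1+\eta$. If the corrected sequence has a weak cluster point that is a solution, then it converges in norm.

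One further evaluation per iteration gives a norm convergent method for nonexpansive self-mappings of closed convex sets in any reflexive space with the fixed point property, provided a fixed point exists. According to a recent preprint, every reflexive space has this property. In strictly convex reflexive spaces the same method finds a common fixed point of countably many continuous quasi-nonexpansive mappings, if there is one. Neither result needs smoothness of the norm, Opial's condition or demiclosedness. In contrast, on a bounded closed convex subset of $c_0$, no deterministic method based on evaluations converges even weakly to a fixed point for all nonexpansive mappings that have one. The procedure stores all past points, and no general rate of convergence is claimed.
\end{abstract}

{\bf Keywords:} {\small fixed point problem, equilibrium problem, Fej\'er monotonicity, symmetric generalized hybrid mapping, Banach space, strong convergence.}

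\section{Introduction}

Throughout, $X$ is a real Banach space, $C\subset X$ is nonempty, closed and convex, and $\mathbb N=\{0,1,2,\dots\}$. Norm and weak convergence are denoted by $\to$ and $\rightharpoonup$. A mapping $T:C\to C$ with fixed point set $\Fix(T)$ is called
\begin{itemize}
\item[*] nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$;
\item[*] quasi-nonexpansive if $\Fix(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in C$, $p\in\Fix(T)$;
\item[*] symmetric generalized hybrid \cite{TWY} if, for all $x,y\in C$,
\begin{multline}\label{sgh}
\alpha\|Tx-Ty\|^2+\beta\big(\|x-Ty\|^2+\|y-Tx\|^2\big)+\gamma\|x-y\|^2\\
+\delta\big(\|x-Tx\|^2+\|y-Ty\|^2\big)\le0 .
\end{multline}
We always assume $\alpha+2\beta+\gamma\ge0$, $\alpha+\beta>0$ and $\delta\ge0$.
\end{itemize}
For $f:C\times C\to\mathbb R$ with $f(x,x)=0$, the solution set of the equilibrium problem \cite{BO} is
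$\Sol(C,f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}$.

Many methods for finding a point of a solution set $S$ repeat a \emph{Fej\'er step}. From $x^k$ they compute a point $y^k\in C$ with
\begin{equation}\label{fejer}
\|y^k-p\|\le\|x^k-p\|\qquad\forall p\in S,
\end{equation}
and they set $x^{k+1}=y^k$. Mann's iteration \cite{Man} is the basic example. For $S=\Sol(C,f)\cap\Fix(T)$ in a Hilbert space, with $f$ monotone and $T$ symmetric generalized hybrid, Dinh, Hai and Kim \cite{DHK} studied the step
\begin{equation}\label{dhk}
\begin{cases}
u^k\in C:\ f(u^k,y)+\frac1{\rho_k}\langle y-u^k,u^k-x^k\rangle\ge0\quad\forall y\in C,\\
v^k=\alpha_kx^k+(1-\alpha_k)Tx^k,\\
y^k=\beta_kv^k+(1-\beta_k)Tu^k,
\end{cases}
\end{equation}
together with two extragradient variants. They proved weak convergence. In their experiments the two variants were much faster than the strongly convergent methods used for comparison. This raises the question of what a Fej\'er method must give up, and what the space must provide, in order to obtain norm convergence.

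Some change of the method is needed, since norm convergence fails already in Hilbert space \cite{GL,Gul}, even after Ces\`aro averaging \cite{BT}. The closest earlier result is the weak-to-strong principle of Bauschke and Combettes \cite{BC}, which builds on Haugazeau's method. It uses the fact that in a Hilbert space the points $p$ satisfying \eqref{fejer} form a half-space. For other norms this set need not be convex, and the Banach space version \cite{BC2} concerns Bregman distances instead. A second remedy is Halpern's iteration \cite{Hal}, for instance
\begin{equation}\label{halpern}
x^{k+1}=\tfrac1{k+2}\,x^0+\tfrac{k+1}{k+2}\,Tx^k .
\end{equation}
Its convergence theory requires smoothness of the norm \cite{Rei2,ST}. The method of Matsushita and Takahashi \cite{MT} works in smooth uniformly convex spaces, but each step uses a whole set of approximate fixed points. Even weak convergence theorems use geometric assumptions; see \cite{Rei1} for nonexpansive mappings and \cite{MA} for symmetric generalized hybrid mappings.

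Existence theory reaches much further. Nonexpansive self-mappings of bounded closed convex sets have fixed points in reflexive spaces with normal structure \cite{Kir} and in uniformly nonsquare spaces \cite{GLM}. A recent preprint \cite{OAI} asserts this for all reflexive spaces. To our knowledge, even in the setting of Kirk's theorem \cite{Kir}, the literature contains no method that makes finitely many evaluations per step and always converges in norm to a fixed point.

In this paper we show that the passage from weak to norm convergence needs no assumption on the norm. Given $\eta>0$, we follow each Fej\'er step by a small move towards convex combinations of earlier points. The results are as follows.
\begin{itemize}
\item[*] In every Banach space, the corrected sequence satisfies $\|x^N-p\|\le(1+\eta)\|x^n-p\|$ for all $n\le N$ and $p\in S$. It converges in norm as soon as one of its weak cluster points lies in $S$ (Theorem \ref{T1}).
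\item[*] Suppose that bounded closed convex subsets of $C$ are weakly compact, and that $T$ is continuous and quasi-nonexpansive. If from every starting point \emph{some} scheme built from $T$ and convex combinations converges weakly to a fixed point, then Algorithm 2 below converges in norm (Theorem \ref{T2}).
\item[*] Consequently, each of the existence theorems above comes with a norm convergent iteration that uses at most two evaluations of $T$ per step (Corollary \ref{C3}).
\item[*] In $c_0$ no deterministic method converges, even weakly, to a fixed point for all nonexpansive mappings that have one (Theorem \ref{T4}).
\end{itemize}
The construction rests on Mazur's theorem. The device of running countably many searches, each of which acts only after it has found a witness, is borrowed from computability theory \cite{Soa}.

Section 2 collects the tools and assumptions. Section 3 presents two algorithms and proves their convergence. Section 4 shows by examples that the classical schemes fail in our setting, and treats the space $c_0$.

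\section{Preliminaries}

We write $a_+=\max\{a,0\}$. A convex set has the \emph{fixed point property} if each of its nonexpansive self-mappings has a fixed point. A space has this property if all its nonempty bounded closed convex subsets do. We say that $I-T$ is \emph{closed at} $0$ if $x^k\to x$ and $x^k-Tx^k\to0$ imply $Tx=x$. The space $X$ has the \emph{Kadec--Klee property} if $x^k\rightharpoonup x$ and $\|x^k\|\to\|x\|$ imply $x^k\to x$.

\begin{lemma}[Mazur]\label{Lmazur}
A closed convex subset of $X$ is weakly closed.
\end{lemma}

\begin{lemma}[K\"onig]\label{Lkonig}
An infinite rooted tree in which every vertex has finitely many children has an infinite branch.
\end{lemma}

\begin{lemma}\label{Lfpp}
A nonempty bounded closed convex set $K\subset X$ is weakly compact and has the fixed point property in each of the following cases:
\begin{itemize}
\item[(a)] $X$ is reflexive and has normal structure, for example $X$ is uniformly convex or finite dimensional \cite{Kir};
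\item[(b)] $X$ is uniformly nonsquare \cite{GLM};
\item[(c)] $X$ is a reflexive subspace of $L^1[0,1]$, or $K$ is a weakly compact subset of $c_0$ \cite{Mau}.
\end{itemize}
\end{lemma}

\begin{lemma}[\cite{Bru}]\label{Lbruck}
Let $K$ be nonempty, weakly compact and convex, and let all its nonempty closed convex subsets have the fixed point property. Then every commuting family of nonexpansive self-mappings of $K$ has a common fixed point.
\end{lemma}

The next lemma is elementary; compare \cite{MA}.

\begin{lemma}\label{Lsgh}
If $T$ is symmetric generalized hybrid and $\Fix(T)\ne\emptyset$, then $T$ is quasi-nonexpansive and $I-T$ is closed at $0$.
\end{lemma}
{\bf Proof.} Taking $y=p\in\Fix(T)$ in \eqref{sgh} gives
$$(\alpha+\beta)\|Tx-p\|^2\le-(\beta+\gamma)\|x-p\|^2\le(\alpha+\beta)\|x-p\|^2 .$$
If $x^k\to x$ and $Tx^k\to x$, then \eqref{sgh} for the pair $(x^k,x)$ gives $(\alpha+\beta+\delta)\|x-Tx\|^2\le0$ in the limit. \hfill$\Box$

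\medskip
The following facts are needed only for the step \eqref{dhk}. See \cite{BO,CH}, and \cite[Section 2 and the proof of Theorem 3.1]{DHK}.

\begin{lemma}\label{Lhilbert}
Let $X$ be a Hilbert space. Suppose that, for all $x,y,z\in C$, we have $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$, the function $f(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$. Let $T$ be symmetric generalized hybrid with $\Fix(T)\ne\emptyset$. Then:
\begin{itemize}
\item[(a)] for $\rho_k>0$ the point $u^k$ in \eqref{dhk} exists, is unique, and satisfies $\|u^k-p\|^2\le\|x^k-p\|^2-\|u^k-x^k\|^2$ for $p\in\Sol(C,f)$;
\item[(b)] if $x\in C$ and $f(y,x)\le0$ for all $y\in C$, then $x\in\Sol(C,f)$;
\item[(c)] if $w^k\in C$, $w^k\rightharpoonup x$ and $w^k-Tw^k\to0$, then $Tx=x$.
\end{itemize}
\end{lemma}

In what follows, $S$ is a nonempty subset of $C$, $T_0=I$, and $T_1,T_2,\dots$ are self-mappings of $C$. Repetitions are allowed, and so is the choice $T_m=I$ for all $m$.

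\medskip
\noindent{\bf Assumptions.}
\begin{itemize}
\item[$(A_1)$] The points $y^k\in C$ satisfy \eqref{fejer} for every $k$.
\item[$(A_2)$] $\|T_mx-p\|\le\|x-p\|$ for all $m\in\mathbb N$, $x\in C$ and $p\in S$.
\item[$(A_3)$] $S=\bigcap_m\Fix(T_m)$, and every $I-T_m$ is closed at $0$.
\item[$(A_4)$] Every bounded closed convex subset of $C$ is weakly compact.
\end{itemize}
Assumption $(A_4)$ holds if $X$ is reflexive or $C$ is weakly compact.

Finally, fix a surjection $k\mapsto(i(k),i'(k),m(k))$ from $\mathbb N$ onto $\mathbb N^3$ with $i(k),i'(k)\le k$. For example, take the exponents of $2$, $3$ and $5$ in the prime factorization of $k+1$. Every value of $m(k)$ occurs infinitely often.

\section{Main Results}

If a solution $p$ is a weak cluster point of the iterates, then convex combinations of arbitrarily late iterates come close to $p$. Since $p$ is unknown, we run one search, called a \emph{level}, for each ball in a countable family. A level waits until a point built from recent iterates enters its ball. It then pulls the iterate slightly towards that point and starts again. We shall see that the levels can undo only a small fraction of the progress made, while a level whose ball is small and contains $p$ makes definite progress each time it completes its pull.

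\medskip
\noindent{\bf Algorithm 1}
\begin{itemize}
\item[]{\bf Initialization.} Take $x^0\in C$ and $\eta>0$. For $j\in\mathbb N$ put
$$\varepsilon=\frac{\eta}{3(1+\eta)},\qquad \varepsilon_j=2^{-j-1}\varepsilon,\qquad r_j=2^{-m(j)} .$$
The algorithm builds a list $z^0,z^1,\dots$ of points of $C$. Each entry carries an integer, called its \emph{date}.
\item[]{\bf Iteration $k$} $(k=0,1,2,\dots)$.
\begin{itemize}
\item[]{\it Step 1.} Compute $y^k\in C$ from $x^k$ by the method that is to be corrected.
\item[]{\it Step 2.} Append $z^{3k}=x^k$ and $z^{3k+1}=y^k$, both with date $k$. Append
$$z^{3k+2}=T_{m(k)}\Big(\tfrac12z^{i(k)}+\tfrac12z^{i'(k)}\Big)$$
with the smaller of the dates of $z^{i(k)}$ and $z^{i'(k)}$. For $n\le k$ put
$$H(n,k)=\{z^\nu:\ \nu\le3k+2,\ z^\nu\text{ has date}\ge n\},$$
and let $D(n,k)=\diam H(n,k)$.
\item[]{\it Step 3.} Create level $k$, with starting time $s_k=k$, no target, and the open ball $B_k$ of center $z^{i(k)}$ and radius $r_k$. Then, for $j=0,\dots,k$:
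\begin{itemize}
\item[(a)] If level $j$ has no target and $H(s_j,k)\cap B_j\ne\emptyset$, make the first listed point of this set its target, and put $\tau_j=k$.
\item[(b)] If level $j$ has no target, put $b_j^k=y^k$ and $\lambda_j^k=0$. Otherwise let $b_j^k$ be its target and put
\begin{equation}\label{lambda}
\lambda_j^k=\min_{\tau_j\le n\le k}\Big\{\varepsilon_j\min\{r_j,D(n,k)\}-\sum_{l=n}^{k-1}\lambda_j^l\Big\}.
\end{equation}
\item[(c)] If level $j$ has a target and $\sum_{l=\tau_j}^k\lambda_j^l=\varepsilon_jr_j$, discard the target and put $s_j=k+1$.
\end{itemize}
\item[]{\it Step 4.} Put
$$x^{k+1}=y^k+\sum_{j=0}^kt_j^k\,(b_j^k-y^k),\qquad t_j^k=\frac{\lambda_j^k}{r_j+\|b_j^k-y^k\|}.$$
\end{itemize}
\end{itemize}

The successive values of $s_j$ divide $\{j,j+1,\dots\}$ into intervals, which we call the \emph{cycles} of level $j$. If there are finitely many, the last one is infinite. Note that
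\begin{equation}\label{nested}
H(n',k')\subset H(n,k)\qquad\text{for } n\le n'\le k'\le k .
\end{equation}
Let $H_n$ be the set of all listed points with date at least $n$, and put
$$E=\bigcap_{n\in\mathbb N}\overline{H_n}.$$
The sets $H_n$ decrease, and $H_n$ contains $x^k$ for all $k\ge n$. Every triple in $\mathbb N^3$ is used in Step 2, and $T_0=I$. Hence $H_n$ is closed under midpoints and under every $T_m$. In particular, $\overline{H_n}$ is convex.

\begin{lemma}\label{L1}
Algorithm 1 is well defined, and the following hold.
\begin{itemize}
\item[(i)] $\lambda_j^k\ge0$. If $n\le k$ lie in the same cycle of level $j$, then
$$\sum_{l=n}^k\lambda_j^l\le\varepsilon_j\min\{r_j,D(n,k)\}.$$
\item[(ii)] The sum of $t_j^k$ over any cycle of level $j$ is at most $\varepsilon_j$.
\item[(iii)] $x^{k+1}$ is a convex combination of $y^k,b_0^k,\dots,b_k^k$, and $\|x^{k+1}-y^k\|\le D(k,k)$.
\item[(iv)] Under $(A_1)$ and $(A_2)$, $\|z-p\|\le\max_{n\le l\le k}\|x^l-p\|$ for all $z\in H(n,k)$ and $p\in S$.
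\end{itemize}
\end{lemma}
{\bf Proof.} (i) In each cycle $\lambda_j^l=0$ until a target is found, say at time $\tau$. For $\tau\le n\le k$ the inequality follows directly from \eqref{lambda}. For $n<\tau\le k$ it follows from the case $n=\tau$ and \eqref{nested}. In \eqref{lambda}, the term with $n=k$ is nonnegative. So are the other terms, by the inequality at time $k-1$ and $D(n,k-1)\le D(n,k)$.

(ii) This follows from (i) and $t_j^k\le\lambda_j^k/r_j$.

(iii) By (ii), $\sum_jt_j^k\le\varepsilon<1$. By (i), $\|x^{k+1}-y^k\|\le\sum_j\lambda_j^k\le\varepsilon D(k,k)$.

(iv) Consider the intersection of $C$ with the closed ball of center $p$ and radius $\max_{n\le l\le k}\|x^l-p\|$. It contains $x^l$ and $y^l$ for $n\le l\le k$, is convex, and is invariant under every $T_m$. An entry $z^{3l+2}$ of date at least $n$ is formed from two earlier entries of date at least $n$. The claim follows by induction along the list. \hfill$\Box$

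\medskip
We now state the weak-to-strong principle.

\begin{theorem}\label{T1}
Let $X$ be any real Banach space, and let Algorithm 1 be run under $(A_1)$ and $(A_2)$.
\begin{itemize}
\item[(a)] For all $p\in S$ and $n\in\mathbb N$,
$$\sum_{k=n}^\infty\big(\|x^{k+1}-p\|-\|y^k-p\|\big)_+\le\eta\,\|x^n-p\| .$$
\item[(b)] For all $p\in S$, $q\ge1$ and $n\le N$,
$$\|x^N-p\|^q+\sum_{k=n}^{N-1}\big(\|x^k-p\|^q-\|y^k-p\|^q\big)\le(1+\eta)^q\|x^n-p\|^q .$$
\item[(c)] If $S\cap E\ne\emptyset$, then $\{x^k\}$ converges in norm and $x^k-y^k\to0$.
\item[(d)] If $\{x^k\}$ has a weak cluster point $p\in S$, then $x^k\to p$.
\end{itemize}
\end{theorem}
{\bf Proof.} Fix $p\in S$, and put $\varphi_k=\|x^k-p\|$ and $\psi_k=\|y^k-p\|$, so that $\psi_k\le\varphi_k$. Define
$$e_k=\sum_{j\le k}t_j^k\big(\|b_j^k-p\|-\psi_k\big)_+,\qquad d_k=\varphi_k-\varphi_{k+1}+e_k .$$
By Lemma \ref{L1}(iii) and the convexity of the norm,
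\begin{equation}\label{conv}
\varphi_{k+1}\le\psi_k+\sum_{j\le k}t_j^k\big(\|b_j^k-p\|-\psi_k\big)\le\psi_k+e_k .
\end{equation}
The first inequality in \eqref{conv} gives
\begin{equation}\label{dk}
d_k\ge\varphi_k-\psi_k+\sum_{j\le k}t_j^k\big(\psi_k-\|b_j^k-p\|\big)_+\ge0 .
\end{equation}
Consequently, for $l\le k$,
\begin{equation}\label{back}
\varphi_l-\psi_k=\sum_{h=l}^{k-1}(d_h-e_h)+\varphi_k-\psi_k\le\sum_{h=l}^kd_h .
\end{equation}

(a) Fix $n\le N$ and let $U=\sum_{k=n}^Ne_k$. Summing the definition of $d_k$ and using $d_k\ge0$, we obtain
\begin{equation}\label{tel}
\max_{n\le k\le N}\varphi_k\le\varphi_n+U,\qquad\sum_{k=n}^Nd_k\le\varphi_n+U .
\end{equation}
We estimate the contribution of one level $j$ to $U$. Consider a cycle of this level that starts at time $s$ and meets $[n,N]$, and let $J$ be the intersection.

{\it Case 1: $s\ge n$.} If $k\in J$, then $b_j^k\in H(s,k)$. By Lemma \ref{L1}(iv), $\|b_j^k-p\|\le\varphi_l$ for some $l\in[s,k]$. Since all integers in $[s,k]$ belong to $J$, \eqref{back} gives
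$$\big(\|b_j^k-p\|-\psi_k\big)_+\le\sum_{h\in J}d_h .$$
By Lemma \ref{L1}(ii), the cycle contributes at most $\varepsilon_j\sum_{h\in J}d_h$. The cycles of level $j$ are disjoint. Hence, by \eqref{tel}, all cycles of this kind together contribute at most $\varepsilon_j(\varphi_n+U)$.

{\it Case 2: $s<n$.} Level $j$ has at most one such cycle. For $k\in J$,
$$t_j^k\big(\|b_j^k-p\|-\psi_k\big)_+\le t_j^k\|b_j^k-y^k\|\le\lambda_j^k .$$
By Lemma \ref{L1}(i) and (iv), \eqref{nested} and \eqref{tel}, the cycle contributes at most
$$\sum_{k\in J}\lambda_j^k\le\varepsilon_jD(n,N)\le2\varepsilon_j(\varphi_n+U).$$

Adding the two cases and summing over $j$ gives
$$U\le3\varepsilon(\varphi_n+U)=\frac{\eta}{1+\eta}(\varphi_n+U),$$
that is, $U\le\eta\varphi_n$. Letting $N\to\infty$ and using \eqref{tel}, we get
\begin{equation}\label{sums}
\sum_{k\ge n}e_k\le\eta\varphi_n,\qquad\sum_{k\ge n}d_k\le(1+\eta)\varphi_n .
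\end{equation}
Now (a) follows from \eqref{conv}.

(b) For $k\ge n$ put $M_k=\varphi_n+\sum_{l=n}^{k-1}e_l$. Then $\psi_k\le\varphi_k\le M_k\le(1+\eta)\varphi_n$. By \eqref{conv} and the convexity of $t\mapsto t^q$,
$$\varphi_{k+1}^q-\psi_k^q\le(\psi_k+e_k)^q-\psi_k^q\le M_{k+1}^q-M_k^q .$$
Summing over $n\le k<N$ proves (b). In particular,
\begin{equation}\label{stable}
\varphi_N\le(1+\eta)\varphi_n\qquad(n\le N),
\end{equation}
and $H_0$ is bounded by Lemma \ref{L1}(iv).

(c) Take $p\in S\cap E$ and let $\mu=\inf_k\varphi_k$. If $\mu=0$, then $x^k\to p$ by \eqref{stable}, and $y^k\to p$ by $(A_1)$. So suppose that $\mu>0$.

Choose $m$ with $2^{-m}<\mu/2$. Since $p\in\overline{H_0}$, there is $\nu$ with $\|z^\nu-p\|<2^{-m}$. Fix $j$ with $i(j)=\nu$ and $m(j)=m$. Then
$$p\in B_j,\qquad 2r_j<\mu .$$
The open ball $B_j$ meets every $H_s$, because $p\in\overline{H_s}$. Therefore every cycle of level $j$ finds a target, and this target lies within $2r_j$ of $p$. From \eqref{dk} and $0\le t_j^k\le1$ we get, for all $k\ge j$,
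$$d_k\ge t_j^k\big(\varphi_k-\|b_j^k-p\|\big)\ge t_j^k(\mu-2r_j)\ge\frac{\mu-2r_j}{r_j+\diam H_0}\,\lambda_j^k .$$
(When there is no target, $t_j^k=\lambda_j^k=0$.) By \eqref{sums}, $\sum_k\lambda_j^k<\infty$. Each completed cycle adds $\varepsilon_jr_j$ to this sum. Hence level $j$ has a last cycle, which finds its target at some time $\tau$ and never ends. Thus
\begin{equation}\label{never}
\sum_{l=\tau}^k\lambda_j^l<\varepsilon_jr_j\qquad\forall k\ge\tau .
\end{equation}

For $k\ge\tau$, let $n(k)\in[\tau,k]$ attain the minimum in \eqref{lambda}. By \eqref{never},
\begin{equation}\label{tight}
D(n(k),k)=\frac1{\varepsilon_j}\sum_{l=n(k)}^k\lambda_j^l<r_j .
\end{equation}
For fixed $n$, the numbers $D(n,k)$ increase to $\diam H_n$. Since $x^n,p\in\overline{H_n}$, we have $\diam H_n\ge\mu>r_j$. So each $n$ equals $n(k)$ for only finitely many $k$.

Make $\{\tau,\tau+1,\dots\}$ into a tree with root $\tau$ by declaring $n(k)$ to be the parent of $k+1$. Lemma \ref{Lkonig} gives $\tau=k_0<k_1<k_2<\cdots$ with $k_h=n(k_{h+1}-1)$. Put $D_h=D(k_h,k_{h+1}-1)$. By \eqref{tight} and \eqref{never},
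$$\sum_{h=0}^\infty D_h\le r_j .$$
If $k_h\le k<k_{h+1}$, then $x^{k_h}$, $x^k$ and $y^k$ lie in $H(k_h,k_{h+1}-1)$. Also $\|x^{k+1}-y^k\|\le D(k,k)\le D_h$. Hence
$$\|x^k-y^k\|\le D_h,\qquad\|x^{k+1}-x^{k_h}\|\le2D_h .$$
It follows that $\{x^k\}$ is a Cauchy sequence and that $x^k-y^k\to0$.

(d) By Lemma \ref{Lmazur}, every weak cluster point of $\{x^k\}$ lies in $E$. So (c) applies, and the norm limit is the only weak cluster point. \hfill$\Box$

\begin{remark}
The hypothesis in (d) concerns the corrected sequence. In weak convergence proofs it is usually derived from the summability of $\|x^k-p\|^q-\|y^k-p\|^q$, which (b) preserves. If $T_m=I$ for all $m$, then Steps 2--4 make no evaluation of the problem data.
\end{remark}

Two standard estimates for Fej\'er methods also survive the correction.

\begin{corollary}\label{C1}
In Theorem \ref{T1}, suppose that $\|y^k-p\|^q\le\|x^k-p\|^q-g_k$ for all $k$ and all $p\in S$, where $q\ge1$ and $g_k\ge0$. Put $L=(1+\eta)^q$. Then $\sum_kg_k\le L\dist(x^0,S)^q$. If also $g_k\ge\kappa\dist(x^k,S)^q$ for all $k$, with $\kappa\in(0,1]$, then
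$$\dist(x^N,S)^q\le L\,(1-\kappa/L)^N\dist(x^0,S)^q .$$
\end{corollary}
{\bf Proof.} For $n\le N$ put $V_n=\dist(x^N,S)^q+\sum_{k=n}^{N-1}g_k$. Theorem \ref{T1}(b) gives $V_n\le L\dist(x^n,S)^q$, which proves the first claim. For the second, $V_n-V_{n+1}=g_n\ge(\kappa/L)V_n$ when $n<N$. \hfill$\Box$

\medskip
As an illustration, we return to the method of \cite{DHK}.

\begin{corollary}\label{C2}
Let $X$, $f$ and $T$ be as in Lemma \ref{Lhilbert}, with $S=\Sol(C,f)\cap\Fix(T)\ne\emptyset$. Let $\inf_k\rho_k>0$, $\alpha_k\in[0,1]$, $\alpha_k\to1$, and $0<\inf_k\beta_k\le\sup_k\beta_k<1$. Run Algorithm 1 with $y^k$ given by \eqref{dhk} and $T_m=I$ for all $m$. Then $\{x^k\}$ converges in norm to a point of $S$.
\end{corollary}
{\bf Proof.} For $p\in S$, Lemmas \ref{Lsgh} and \ref{Lhilbert}(a) give
$$\|y^k-p\|^2\le\|x^k-p\|^2-(1-\beta_k)\|u^k-x^k\|^2-\beta_k(1-\beta_k)\|v^k-Tu^k\|^2 .$$
By Theorem \ref{T1}(b), $\{x^k\}$ is bounded, $u^k-x^k\to0$ and $v^k-Tu^k\to0$. Since $\alpha_k\to1$, we also have $v^k-x^k\to0$, and hence $u^k-Tu^k\to0$.

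Let $x^*$ be the weak limit of a subsequence of $\{x^k\}$. Then $x^*\in\Fix(T)$ by Lemma \ref{Lhilbert}(c). For $y\in C$, monotonicity gives
$$f(y,u^k)\le\rho_k^{-1}\langle y-u^k,u^k-x^k\rangle\to0 .$$
As $f(y,\cdot)$ is weakly lower semicontinuous, $f(y,x^*)\le0$. Thus $x^*\in S$ by Lemma \ref{Lhilbert}(b), and Theorem \ref{T1}(d) applies. \hfill$\Box$

\medskip
In a general Banach space, weak cluster points of Mann's iteration need not be fixed points (Example 2 below). The mappings in Step 2 overcome this difficulty. When they are continuous they leave $E$ invariant, so an existence theorem can take the place of demiclosedness.

\medskip
\noindent{\bf Algorithm 2}
\begin{itemize}
\item[]{\bf Initialization.} As in Algorithm 1, where $T_1,T_2,\dots$ are the mappings whose common fixed point is sought.
\item[]{\bf Iteration $k$} $(k=0,1,2,\dots)$.
\begin{itemize}
\item[]{\it Step 1.} Put $y^k=\frac12x^k+\frac12T_{m(k)+1}x^k$.
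\item[]{\it Steps 2--4.} As in Algorithm 1.
\end{itemize}
\end{itemize}
For a single mapping $T$, take $T_m=T$ for all $m\ge1$. Step 1 is then Mann's step, and each iteration evaluates $T$ at most twice. For Algorithm 2, $(A_2)$ implies $(A_1)$, so the estimates of Theorem \ref{T1}(a) and (b) hold in all the results of this section that follow.

\begin{lemma}\label{L2}
Let Algorithm 2 be run under $(A_2)$, $(A_3)$ and $(A_4)$. Then $E$ is nonempty, weakly compact and convex. If $S\cap E\ne\emptyset$, then $\{x^k\}$ converges in norm to a point of $S$.
\end{lemma}
{\bf Proof.} The sets $\overline{H_n}$ are nonempty, bounded, closed, convex and decreasing. So the first claim follows from $(A_4)$. If $S\cap E\ne\emptyset$, Theorem \ref{T1}(c) gives $x^k\to x^*\in C$ and $x^k-T_{m(k)+1}x^k\to0$. Every $m\ge1$ equals $m(k)+1$ for infinitely many $k$. Hence $x^*\in S$ by $(A_3)$. \hfill$\Box$

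\medskip
Let $O(x^0)$ be the smallest convex subset of $C$ that contains $x^0$ and is invariant under every $T_m$. It contains all Mann and Ishikawa iterates started at $x^0$, the Halpern iterates anchored at $x^0$, and all their averages. Under the assumptions of the next theorem, Algorithm 2 converges in norm whenever any such scheme converges weakly to a solution from every starting point.

\begin{theorem}\label{T2}
Assume $(A_4)$. Let $T_1,T_2,\dots$ be continuous quasi-nonexpansive self-mappings of $C$ with $S=\bigcap_m\Fix(T_m)\ne\emptyset$. The following are equivalent.
\begin{itemize}
\item[(a)] Every nonempty bounded closed convex subset of $C$ that is invariant under all $T_m$ meets $S$.
\item[(b)] For every $x^0\in C$, some sequence in $O(x^0)$ has a weak cluster point in $S$.
\item[(c)] For every $x^0\in C$ and $\eta>0$, Algorithm 2 converges in norm to a point of $S$.
\end{itemize}
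\end{theorem}
{\bf Proof.} Assumptions $(A_2)$ and $(A_3)$ hold.

(a)$\Rightarrow$(c). We know that $T_m(H_n)\subset H_n$. By continuity, $\overline{H_n}$ and $E$ are invariant as well. So $E$ meets $S$, and Lemma \ref{L2} applies.

(c)$\Rightarrow$(b). All points generated by Algorithm 2 lie in $O(x^0)$.

(b)$\Rightarrow$(a). Let $K$ be a set as in (a), and take $x^0\in K$. Then $O(x^0)\subset K$, and $K$ is weakly closed. \hfill$\Box$

\begin{corollary}\label{C3}
Suppose that every nonempty bounded closed convex subset of $C$ is weakly compact and has the fixed point property. Let $T:C\to C$ be nonexpansive with $\Fix(T)\ne\emptyset$. Then Algorithm 2 converges in norm to a fixed point of $T$, and
$$\|x^N-p\|\le(1+\eta)\|x^n-p\|\qquad\forall n\le N,\ \forall p\in\Fix(T).$$
The same holds for the common fixed points of countably many commuting nonexpansive self-mappings of $C$, provided there is one.
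\end{corollary}
{\bf Proof.} Condition (a) of Theorem \ref{T2} holds by hypothesis for one mapping, and by Lemma \ref{Lbruck} for a commuting family. \hfill$\Box$

\begin{remark}
Corollary \ref{C3} applies to every closed convex subset of the reflexive spaces in Lemma \ref{Lfpp}, and to every weakly compact convex subset of $c_0$. The preprint \cite{OAI} states that every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point. Granting that theorem, Corollary \ref{C3} applies in every reflexive space. None of our proofs depends on \cite{OAI}.
\end{remark}

In strictly convex spaces, neither nonexpansiveness nor commutativity is needed. The proof uses the classical observation that the point of an invariant convex set nearest to a fixed point is itself fixed.

\begin{theorem}\label{T3}
Let $X$ be reflexive and strictly convex. Let $T_1,T_2,\dots$ be quasi-nonexpansive self-mappings of $C$ with $S=\bigcap_m\Fix(T_m)\ne\emptyset$. Suppose that either
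\begin{itemize}
\item[(i)] every $T_m$ is continuous, or
\item[(ii)] $X$ has the Kadec--Klee property and every $I-T_m$ is closed at $0$.
\end{itemize}
Then Algorithm 2 converges in norm to a point of $S$.
\end{theorem}
{\bf Proof.} Assumptions $(A_2)$--$(A_4)$ hold, so by Lemma \ref{L2} it suffices to find a point of $S\cap E$. Fix $p\in S$, and let $w$ be the unique point of $E$ nearest to $p$. Choose $w^n\in H_n$ with $w^n\to w$, and fix $m$. Then $T_mw^n\in H_n$ and
$$\limsup_{n\to\infty}\|T_mw^n-p\|\le\|w-p\| .$$
Every weak cluster point of the bounded sequence $\{T_mw^n\}_n$ therefore lies in $E$, at distance at most $\|w-p\|$ from $p$. So it equals $w$. Hence $T_mw^n\rightharpoonup w$ and $\|T_mw^n-p\|\to\|w-p\|$.

In case (i), $T_mw^n\to T_mw$, so $T_mw=w$. In case (ii), $T_mw^n\to w$ by the Kadec--Klee property, and again $T_mw=w$. Thus $w\in S\cap E$. \hfill$\Box$

\medskip
Uniformly convex spaces are reflexive, strictly convex and have the Kadec--Klee property. With Lemma \ref{Lsgh} we obtain the following result, in which the mappings may be discontinuous.

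\begin{corollary}\label{C4}
Let $X$ be uniformly convex, and let $T_1,T_2,\dots$ be symmetric generalized hybrid self-mappings of $C$ with a common fixed point. Then Algorithm 2 converges in norm to a common fixed point.
\end{corollary}

\begin{remark}
Strict convexity in Theorem \ref{T3} and commutativity in Corollary \ref{C3} cannot simply be omitted. On $\mathbb R^2$ with the maximum norm, the mappings $(s,t)\mapsto(s,s)$ and $(s,t)\mapsto(s,-s)$ are nonexpansive, and their only common fixed point is $0$. Both leave $\{1\}\times[-1,1]$ invariant.
\end{remark}

\section{Examples}

We first show that the classical schemes can fail where Corollary \ref{C3} applies.

\medskip
\noindent{\bf Example 1.} Give $\mathbb R^2$ the norm $|w|+|s|$. The function $h(w)=\frac w2\sin(\ln|w|)$, $h(0)=0$, is $1$-Lipschitz. So $T(w,s)=(0,s+h(w))$ is nonexpansive, and $\Fix(T)=\{0\}\times\mathbb R$. Halpern's iteration \eqref{halpern} from $x^0=(1,0)$ gives $x^k=(\frac1{k+1},s_k)$, where
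$$s_k=-\frac1{2(k+1)}\sum_{l=1}^k\sin(\ln l)=\frac{\cos(\ln k)-\sin(\ln k)}4+o(1).$$
Hence it diverges.

\medskip
\noindent{\bf Example 2.} By \cite{GL}, there are a bounded closed convex set $K\subset\ell_2$, a nonexpansive mapping $A:K\to K$ and a sequence $w^{k+1}=\frac12(w^k+Aw^k)$ that does not converge in norm. This sequence converges weakly to some $p\in\Fix(A)$ \cite{Rei1}, and $\|w^k-p\|$ decreases to some $c>0$.

Give $\ell_2\times\mathbb R$ the norm $\max\{\|w\|,|s|\}$. This space is reflexive and has normal structure \cite{BKS}. The mapping $T(w,s)=(Aw,\|w-p\|)$ is nonexpansive on $K\times\mathbb R$ and fixes $(p,0)$. Mann's iteration with weight $\frac12$ from $(w^0,0)$ converges weakly to $(p,c)$, which is not a fixed point.

\medskip
Next we show that for general $X$ and $C$ no method can have the property in Corollary \ref{C3}. A \emph{deterministic method} chooses, for $q=1,2,\dots$, a query point $w^q\in C$ and an iterate $x^q\in X$ as arbitrary functions of $Tw^1,\dots,Tw^{q-1}$. Methods that make finitely many evaluations per step are included by repeating iterates. The proof uses a resisting oracle, in the sense of \cite{NY}.

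\begin{theorem}\label{T4}
Let $C=\{x=(x_0,x_1,\dots)\in c_0:\ 0\le x_n\le1\ \forall n\}$. For every deterministic method there is a nonexpansive $T:C\to C$ with $\Fix(T)\ne\emptyset$ such that the iterates do not converge weakly to a fixed point of $T$.
\end{theorem}
{\bf Proof.} Given sequences $\{a_n\}_{n\ge1}$ and $\{b_n\}_{n\ge1}$ in $[0,\frac12]$, put
$$\xi_n(s)=\min\{a_n+s,\ b_n+1-s\},\qquad s\in[0,1].$$
Each $\xi_n$ is $1$-Lipschitz, and $\min\{a_n,b_n\}\le\xi_n\le1$. Hence
\begin{equation}\label{c0}
(Tx)_0=x_0,\qquad(Tx)_n=\min\{x_n+\tfrac1n,\ \xi_n(x_0)\}\quad(n\ge1)
\end{equation}
defines a nonexpansive self-mapping of $C$. A point $x\in C$ is fixed exactly when $x_n=\xi_n(x_0)$ for all $n\ge1$. So a fixed point with $x_0=s$ exists if and only if
\begin{equation}\label{good}
(s=0\text{ and }a_n\to0)\quad\text{or}\quad(s=1\text{ and }b_n\to0).
\end{equation}

Put $\omega_q=1/(q+1)$. Call a sequence of pairs $(\sigma_q,\theta_q)_{q\ge1}$ \emph{admissible} if $\sigma_q,\theta_q\in[\omega_q,\frac12]$. To each admissible sequence we attach a mapping \eqref{c0} by running the method.

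Let $N_0=0$. Once $w^1,\dots,w^q\in c_0$ are known, let $N_q$ be the least integer greater than $N_{q-1}$ such that
$$w^l_n+\tfrac1n\le\omega_{q+1}\qquad\text{for all } l\le q\text{ and } n>N_q .$$
Put $(a_n,b_n)=(\sigma_q,\theta_q)$ for $N_{q-1}<n\le N_q$. Answer the query $w^q$ by \eqref{c0} in the coordinates $n\le N_q$, and by $w_n^q+\frac1n$ in the others.

These answers are the true values of the resulting mapping $T$. Indeed, if $n>N_q$, then $N_{q'-1}<n\le N_{q'}$ for some $q'>q$, and so
$$w_n^q+\tfrac1n\le\omega_{q'}\le\min\{a_n,b_n\}\le\xi_n(w^q_0).$$
By construction, $x^q$ depends only on the pairs with index less than $q$.

Suppose now that the method succeeds on every nonexpansive mapping with a fixed point. We construct an admissible sequence in stages, starting with $q_1=1$. At stage $j$, the pairs with index less than $q_j$ have been fixed. For all $q\ge q_j$ put provisionally
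$$(\sigma_q,\theta_q)=\begin{cases}(\omega_{q_j},\omega_q)&\text{if $j$ is odd},\\ (\omega_q,\omega_{q_j})&\text{if $j$ is even}.\end{cases}$$
By \eqref{good}, the attached mapping has exactly one fixed point. Its zeroth coordinate is $1$ for odd $j$ and $0$ for even $j$. Weak convergence gives $q_{j+1}>q_j$ such that $x_0^{q_{j+1}}>\frac23$ for odd $j$, and $x_0^{q_{j+1}}<\frac13$ for even $j$. Fix the pairs with index less than $q_{j+1}$ and pass to stage $j+1$. Later stages do not change $x^{q_{j+1}}$.

The final sequence is admissible, and $\sigma_q,\theta_q\le\omega_{q_j}$ for all $q\ge q_j$. Thus $a_n\to0$ and $b_n\to0$, so the attached mapping has fixed points. But $\{x_0^q\}$ does not converge, a contradiction. \hfill$\Box$

\section{Conclusions}

In any Banach space, a Fej\'er method can be corrected, at the cost of a factor $1+\eta$ in its Fej\'er inequality, so that a weak cluster point in the solution set is a norm limit. Under weak compactness, one explicit iteration converges in norm from every starting point, for a continuous quasi-nonexpansive mapping, exactly when all nonempty invariant bounded closed convex sets contain fixed points. The existence theorems for nonexpansive mappings in reflexive spaces therefore become convergence theorems, while in $c_0$ no deterministic method works for all nonexpansive mappings with fixed points.

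After $k$ iterations the algorithms store $O(k)$ vectors, and we have obtained a rate for the distance to the solution set only under an error bound. We do not know whether the same results can be achieved with bounded memory.

\end{document}
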